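# Stagnation Points Determine the Global Optimum of Fluid Topology Optimization at Low Reynolds Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology optimizers can lower the pressure loss of a channel by adding solid, although in Stokes flow no obstacle can do so. Neither numerical search nor sensitivity analysis tells us how much the best possible design saves. Here we answer this question for planar Navier–Stokes flow at small Reynolds number $R$, over all measurable solid and porous designs. Under non-degeneracy conditions, the answer is governed by the stagnation points of the Stokes flow. Without them, the empty channel is the unique global optimum. Separation points on a wall allow a saving of order $R^4$. Interior stagnation points $z$ allow a saving of $(4\pi\sum_z|q(z)|^2+o(1))R^2/\log(1/R)$ and no more, where $q$ solves one further Stokes problem. Isolated pins realize this law, whereas structures attached to the wall recover a vanishing fraction of it. A right-angled corner carrying the leading Moffatt mode makes the empty channel suboptimal at every small $R>0$.

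## Main

Fluid topology optimization distributes solid in a channel to minimize a loss, usually under a volume constraint [1,2]. To test their optimizer SOLO, Deng et al. [3] minimized inlet pressure with no such constraint, so the empty channel was itself a candidate. At Reynolds number 40 they beat it by about 4% on a 20×8 mesh and 19% on a 40×16 mesh. Both optima were ramps in a corner. The finer ramp had two gaps, and filling them made the design worse.

No such improvement is possible without inertia. An obstacle restricts the admissible velocities, so the minimum dissipation principle forbids a saving in Stokes flow [4,5]. This raises three questions. How much inertia is needed before added solid can help? How much can it save? Does the best design resemble a ramp?

Inertia is known to break related monotonicity principles. Closing a connection can raise the flow through a microfluidic network [6], and drag need not increase with wall friction (see the discussion in [7]). The closest rigorous tool is the topological derivative, obtained for Stokes flow in [8] and for Navier–Stokes flow by Amstutz [9]. It describes one shrinking obstacle at a fixed position and Reynolds number. Homogenization describes prescribed clouds of obstacles [10,11]. These results give no upper bound over all designs, and we know of no earlier determination of the optimal saving.

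Here we find its small-$R$ asymptotics. We first prove a version of the topological derivative that is uniform over designs. We then bound its terms by a multiscale construction that needs no regularity of the obstacle.

## Results

**Formulation and overview.** Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. Its boundary consists of an open outlet arc, possibly empty, and a remainder $\Gamma$ of positive length. On $\Gamma$ we prescribe a velocity $g$, the trace of a divergence-free $H^1$ field.

The design region $D\subset\Omega$ is open and at positive distance from the outlet. A *design* is a measurable function $\alpha:\Omega\to[0,\infty]$ vanishing outside $D$. The value $\infty$ means solid, finite positive values mean porous material, and $\infty\cdot0=0$. The flow obeys

$$-\Delta U+R\,U\cdot\nabla U+\alpha U+\nabla p=0,\qquad \operatorname{div}U=0,$$

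with $\partial_nU-pn=0$ at the outlet. For the weak form, put

$$a(u,w)=\int_\Omega\nabla u:\nabla w,\qquad b(u,v,w)=\int_\Omega(u\cdot\nabla v)\cdot w,$$

$$\|w\|^2=a(w,w),\qquad \mathcal E_\alpha(w)=\|w\|^2+\int_\Omega\alpha|w|^2 .$$

Let $V$ be the space of divergence-free $H^1$ fields vanishing on $\Gamma$, and let $V_\alpha=\{w\in V:\mathcal E_\alpha(w)<\infty\}$. Let $u_0$ be the Stokes flow in the empty channel. A *state* of $\alpha$ is a field $U\in u_0+V$ with $\mathcal E_\alpha(U)\le1/R$ and

$$a(U,w)+\int\alpha U\cdot w+R\,b(U,U,w)=0\qquad(w\in V_\alpha).\tag{1}$$

The energy bound selects the slow-flow branch and makes the state unique for small $R$. The objective is the pumping power

$$P(\alpha)=\mathcal E_\alpha(U)+R\,b(U,U,U).$$

For a smooth flow with fixed walls and normal inflow through a straight inlet, $P$ is the flux times the flux-averaged inlet pressure. Without an open outlet, $b(U,U,U)$ is fixed by $g$, so the energy bound excludes no improving flow.

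The *saving* of a design is $G(\alpha)=P(0)-P(\alpha)$. Let $G^*(R)$ be its supremum over all designs that have a state. Define $q\in V$ by the Stokes problem

$$2a(q,w)=b(u_0,w,u_0)+b(w,u_0,u_0)-b(u_0,u_0,w)\qquad(w\in V).\tag{2}$$

Without an open outlet, $Rq$ is the first inertial correction to the velocity. There are three regimes, whose precise hypotheses are given in Theorems 1 and 2 of the Supplementary Information.

| Stagnation of $u_0$ | Optimal saving | Design realizing it |
|---|---|---|
| None | $0$ | Empty channel |
| Wall separation only | Order $R^4$ | Bump of size comparable to $R$ |
| Interior points | Order $R^2/\log(1/R)$ | Isolated pins |

**Interior stagnation points.** Our main result is the sharp law

$$\boxed{\ \lim_{R\to0}\frac{\log(1/R)}{R^2}\,G^*(R)=4\pi\sum_{z\in D,\ u_0(z)=0}|q(z)|^2 .\ }\tag{3}$$

Each term is realized by one solid disc of radius $R/\log(1/R)$. A design connected to the boundary saves only $O(R^{2+\eta})$ for some $\eta>0$. Thus islands are necessary in near-optimal binary designs whenever the sum is positive.

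For example, take $D=\Omega$ to be the unit disc, with the cross-flow $u_0=(y-y^2/2,\ x)$ prescribed on the whole boundary. Its only zero is the origin. The stream function of $q$ solves $\Delta^2\zeta=x$, so $\zeta=x(1-x^2-y^2)^2/192$ and

$$G^*(R)\sim\frac{\pi}{9216}\,\frac{R^2}{\log(1/R)}.$$

**Channels with corners.** A right-angled corner between two walls normally contains an infinite sequence of Moffatt eddies [12]. If the leading Moffatt coefficient is nonzero, we prove that $q$ is nonzero at infinitely many eddy centres (Theorem 3). Such a channel can be improved at every small $R>0$, whatever its remaining geometry.

## Discussion

Equation (3) reduces a global, non-convex design problem to two linear solves. It provides test cases for optimizers in which the global optimum is known asymptotically. It also shows that disconnected solid can be a true feature of near-optimal designs for the continuum equations.

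The results are planar and asymptotic. They neither certify nor refute the pixel designs of [3] at $R=40$. They require finite dissipation, so a uniform inflow must be rounded off where it meets a wall. Degenerate stagnation sets are not treated.

## Methods

**Empty channel and adjoint.** The form $b$ is bounded on $H^1$. For small $R$, contraction gives the state $u$ of the empty channel, and Lax–Milgram gives an adjoint $v\in u_0+V$ with

$$a(w,v)+R\,b(u,w,v)+R\,b(w,u,v)=0\qquad(w\in V).\tag{4}$$

Set $\bar u=(u+v)/2$ and $q_R=(u-v)/(2R)\in V$. Expanding (1) and (4) gives

$$\bar u=u_0+O(R),\qquad q_R=q+O(R)\quad\text{in }H^1.\tag{5}$$

By local Stokes regularity [13], (5) also holds in every $C^k$, locally in $\Omega$ and up to parts of $\Gamma$ where the boundary and $g$ are smooth.

Write $u_0=\nabla^\perp\psi_0$ and $q=\nabla^\perp\zeta$, where $\nabla^\perp=(-\partial_2,\partial_1)$ and $\zeta=0$ on $\Gamma$. Compactly supported test fields in (2) give

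$$\Delta^2\psi_0=0,\qquad \Delta^2\zeta=u_0\cdot\nabla\Delta\psi_0.\tag{6}$$

Interior estimates therefore bound each derivative of $\psi_0$ and $\zeta$ by a power of $1/d$, where $d(x)=\operatorname{dist}(x,\partial\Omega)$.

**Classical results used.** Besides the Hardy and Sobolev inequalities, we use three facts.

**(F1)** [14] Suppose $h\in H^1(B_{20})$ and $h\ge1$ a.e. on $K\subset B_{11}$. There is a positive equilibrium measure on $\overline{B_{11}}$, of mass at most $C\|h\|_{H^1}^2$, whose Green potential in $B_{20}$ is at most $1$ everywhere and equals $1$ a.e. on $K$.

**(F2)** [15] In a bounded Lipschitz domain there is $p>2$ such that the Dirichlet Stokes problem with force in $W^{-1,p}$ has its solution in $W^{1,p}_0$.

**(F3)** [12,16] Consider the sector $|\theta|<\beta:=\pi/4$. Estimates there are understood to persist under $r\partial_r$ and $\partial_\theta$. Suppose $\psi\in H^2$ is clamped on both sides, $\Delta^2\psi=O(r^{\sigma-4})$, and $\sigma'<\sigma$. Then $\psi$ is a finite sum of homogeneous clamped biharmonic modes, up to $O(r^{\sigma'})$. The modes have degree $k+1$, where $\operatorname{Re}k>0$, $k\ne1$, and $\sin(\pi k/2)=-k$ for even modes or $+k$ for odd modes. Up to conjugation, the first three roots are

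$$m=2.73959+1.11902i,\qquad m_2=4.8083+1.4639i,\qquad m_3=6.8451+1.6816i.$$

Their modes are even, odd and even, respectively.

**Corner constants.** The leading mode is $\Phi=\operatorname{Re}(\kappa r^{m+1}f(\theta))$ with $\kappa\in\mathbb C$, where

$$f=\cos((m-1)\theta)+A\cos((m+1)\theta),\qquad A=-\frac{\cos((m-1)\beta)}{\cos((m+1)\beta)}.$$

The decimals below are rounded evaluations of closed formulas at $m$. With $h_0=(m+1)f(0)$,

$$A=0.1019-0.7208i,\qquad h_0=4.9272-1.4624i,\qquad f''(0)/h_0=-1.943+0.323i.\tag{7}$$

We need a particular clamped solution of $\Delta^2\Psi=\nabla^\perp\Phi\cdot\nabla\Delta\Phi$. Inertial corrections of this kind were studied for forced corner flows in [17]. For $m'\in\{m,\bar m\}$, put $\tau=m+m'+1$ and

$$(k_1,k_2,k_3)=(m-m'+2,\ m-m',\ m+m'-2).$$

Direct differentiation gives

$$\begin{aligned}&\nabla^\perp(r^{m+1}f)\cdot\nabla\big(4m'r^{m'-1}\cos((m'-1)\theta)\big)\\&\qquad=4m'(m'-1)r^{\tau-3}\big[(m+1)A\sin k_1\theta+m\sin k_2\theta-\sin k_3\theta\big].\end{aligned}$$

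The clamped solution of $\Delta^2(r^{\tau+1}F(\theta))=r^{\tau-3}\sin k\theta$ is a combination of $\sin k\theta$, $\sin\tau\theta\cos\theta$ and $\cos\tau\theta\sin\theta$. Imposing $F(\beta)=F'(\beta)=0$ gives $F'(0)=T(k)$, where

$$T(k)=\frac{k-\sqrt2\,\dfrac{(\tau^2-1)\sin\tau\beta\,\sin k\beta+k(\tau\cos\tau\beta-\sin\tau\beta)\cos k\beta}{\tau-\sin2\tau\beta}}{((\tau+1)^2-k^2)((\tau-1)^2-k^2)}.$$

Define $I(m')=4m'(m'-1)[(m+1)A\,T(k_1)+m\,T(k_2)-T(k_3)]$.

| $m'$ | $10^3T(k_1)$ | $10^3T(k_2)$ | $10^3T(k_3)$ | $I(m')$ |
|---|---|---|---|---|
| $m$ | $-1.10-5.41i$ | $0$ | $-2.88-8.62i$ | $-0.275-0.178i$ |
| $\bar m$ | $8.56+7.50i$ | $8.92i$ | $10.90$ | $0.347-0.016i$ |

Superposition gives $\Psi=O(r^{2\operatorname{Re}m+2})$ with

$$\partial_\theta\Psi(r,0)=\tfrac12r^2\operatorname{Re}\big[(\kappa r^m)^2I(m)+|\kappa r^m|^2I(\bar m)\big].$$

If $\kappa h_0r^m$ is purely imaginary, then $(\kappa r^m)^2=-|\kappa r^m|^2\,\bar h_0/h_0$. At those radii,

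$$\partial_\theta\Psi(r,0)=\tfrac12c_*|\kappa|^2r^{2\operatorname{Re}m+2},\qquad c_*=\operatorname{Re}\Big[I(\bar m)-\frac{\bar h_0}{h_0}I(m)\Big]\approx0.480.\tag{8}$$

# Supplementary Information

## 1. Formulation and theorems

Throughout, $R$ is sufficiently small, $L=\log(1/R)$, and constants depend on neither $R$ nor $\alpha$. Let $Z$ be the set of zeros of $u_0$ in $D$. A zero is *non-degenerate* if $\det\nabla u_0\ne0$ there.

A design $\infty\cdot\mathbf 1_K$ is *wall-attached* if $K$ is a finite union of connected open sets and $\overline K\cup\partial\Omega$ is connected. This includes pixel ramps on any mesh.

**Assumption 1.**

1. There are $c,N>0$ such that $|u_0|+|\det\nabla u_0|\ge c\,d^N$ on $D$.
2. For every $\epsilon>0$, $\sum_{z\in Z}d(z)^\epsilon<\infty$. The zeros of $u_0$ in $\Omega\setminus D$ keep a positive distance from $D$.

Part 1 is a quantitative form of non-degeneracy. Part 2 allows eddies to accumulate geometrically at corners.

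**Theorem 1.**

(a) *Let $Z'\subset Z$ be a finite set of non-degenerate zeros. Suitable solid discs of radius $R/L$, centred within $O(R)$ of these points, save at least $(4\pi\sum_{z\in Z'}|q(z)|^2-o(1))R^2/L$.*

(b) *Under Assumption 1, the series in (3) converges and (3) holds.*

(c) *Under Assumption 1, there is $\eta>0$ such that every wall-attached design saves at most $CR^{2+\eta}$.*

**Theorem 2.** *Let the boundary and $g$ be smooth near $\overline D\cap\partial\Omega$. Suppose $|u_0(x)|\ge c\,d(x)\operatorname{dist}(x,\Sigma)$ on $D$ for a finite set $\Sigma\subset\Gamma$, with the convention $\operatorname{dist}(x,\emptyset)=1$.*

(a) *If $\Sigma=\emptyset$, then $G(\alpha)<0$ unless $\alpha=0$ a.e.*

(b) *In general, $G^*(R)\le CR^4$.*

(c) *Suppose that near some $p\in\Sigma$ we have $g=0$ and $D=\Omega$. If the wall shear of $u_0$ has a simple zero at $p$ and $\nabla q(p)\neq0$, then $G^*(R)\ge cR^4$.*

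**Theorem 3.** *Suppose that near a boundary point $o$, both $\Omega$ and $D$ coincide with a right-angled sector, and $g=0$. Suppose the coefficient $\kappa$ of the leading mode of $\psi_0$ is nonzero. Then infinitely many non-degenerate zeros $z\in Z$ have $q(z)\ne0$, so $G^*(R)\ge cR^2/L$. Moreover, Assumption 1 holds for $D=\Omega\cap B(o,r)$, for all small $r$ outside a sequence tending to zero.*

## 2. Preliminaries

Let $\chi_{z,r}$ be a rescaled smooth cutoff, equal to $1$ on $B(z,4r)$ and zero outside $B(z,8r)$.

**Definition (resistance).** Given a design and an $H^1$ field $f$, set

$$[f]^2=\inf_{w\in V}\Big\{\|w\|^2+\int\alpha|f-w|^2\Big\}.$$

When this is finite, projection in the Hilbert space $(V_\alpha,\mathcal E_\alpha)$ gives a unique minimizer $w_f$. It is linear in $f$ and satisfies

$$a(w_f,\varphi)=\int\alpha(f-w_f)\cdot\varphi\qquad(\varphi\in V_\alpha).\tag{S1}$$

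Thus $[\,\cdot\,]$ is the seminorm of the bilinear form

$$[f,f']=a(w_f,w_{f'})+\int\alpha(f-w_f)\cdot(f'-w_{f'}).$$

It depends only on the values of $f$ where $\alpha>0$, and $[f]\le\|f\|$ for $f\in V$.

**Lemma 1 (uniform expansion).** *A design with $[u]\le1$ has a state. If $[u]\le1$ or $G(\alpha)\ge0$, then*

$$\big|G(\alpha)-R^2[q_R]^2+[\bar u]^2\big|\le CR\big([\bar u]^2+R^2[q_R]^2\big).\tag{S2}$$

*Proof.* Write $U=u-w$ and $e=w-w_u\in V_\alpha$. By (S1), equation (1) is equivalent to

$$a(e,\varphi)+\int\alpha e\cdot\varphi=-R\,[b(w,U,\varphi)+b(u,w,\varphi)]\qquad(\varphi\in V_\alpha).$$

If $[u]\le1$, contraction in the unit ball of $V_\alpha$ solves this equation, with $\mathcal E_\alpha(U)\le C$. For any state, testing with $e$ and using $\|U\|_{H^1}\le CR^{-1/2}$ gives $\|e\|\le CR^{1/2}\|w\|$. Hence $\|w\|\le2[u]$.

Next, $P(\alpha)\ge\mathcal E_\alpha(U)-CR^{1/2}(1+\mathcal E_\alpha(U))$. So $G\ge0$ implies $\mathcal E_\alpha(U)\le C$. In both cases of the lemma, $[u]$ and $[v]$ are therefore bounded.

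Put $y=w_v$ and $\tilde v=v-y$. Since $U-\tilde v\in V_\alpha$ and $u-\tilde v\in V$, equation (1) gives

$$P(\alpha)=a(U,\tilde v)+\int\alpha U\cdot\tilde v+R\,b(U,U,\tilde v),\qquad P(0)=a(u,\tilde v)+R\,b(u,u,\tilde v).$$

Subtracting and using (4),

$$-G=a(w,y)+\int\alpha(u-w)\cdot(v-y)+R\,[b(w,u,y)+b(u,w,y)+b(w,w,\tilde v)].$$

By (S1) with $f=v$ and $\varphi=e$, the first two terms equal $[u,v]=[\bar u]^2-R^2[q_R]^2$. The remainder is at most $CR([u][v]+[u]^2)$ in absolute value, which proves (S2). ∎

By (5) and (S2), every design with $G\ge0$ satisfies

$$[\bar u]\le2R[q_R],\qquad [u_0]\le CR,\qquad G\le(1+CR)R^2[q_R]^2\le R^2[q]^2+CR^3.\tag{S3}$$

We must now compare the resistances of one design to two different flows. An ordinary cutoff would destroy incompressibility, so we modify stream functions scale by scale. The heavy/light accounting below is borrowed from tree decompositions [18].

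**Lemma 2 (flattening).** *Let $\xi\in C_c^3(B_{10})$ satisfy $|\nabla^i\xi|\le1$ for $i=1,2,3$. Let $S$ be the open $1$-neighbourhood of $\operatorname{supp}\nabla\xi$, and let $h\in H^1(B_{20})$. There is $\phi\in H_0^2(B_{20})$ such that*

$$\nabla\phi=\nabla\xi\ \text{ a.e. on }\{h\ge1\}\cup S^c,\qquad |\nabla\phi|\le C,\qquad \|\nabla^2\phi\|_{L^2}\le C\|h\|_{H^1}.$$

*Proof.* If $\epsilon=\|h\|_{H^1}^2$ exceeds a small absolute constant, take $\phi=\xi$. Otherwise apply (F1) to $K=S\cap\{h\ge1\}$, obtaining a measure $\mu$ of mass $|\mu|\le C\epsilon$. Put

$$r_j=10^{-j},\qquad \mu_j(x)=\mu(B(x,r_j)),\qquad W=\sum_{j\ge0}\mu_j.$$

On $\overline{B_{11}}$, $W$ equals $2\pi/\log10$ times the Green potential of $\mu$, up to $O(|\mu|)$. For small $\epsilon$, therefore, $W\le3$ there and $W\ge2.5$ a.e. on $K$.

*Heavy points.* Call $x$ *heavy at level $j$* if $\mu_{j+1}(x)>\mu_j(x)/2$, and *light* otherwise. The mass at least halves at each light level, so

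$$\sum_{j\text{ light}}\mu_j(x)\le2|\mu|.\tag{S4}$$

Two heavy points cannot be at a distance in $[0.2r_j,0.9r_j]$. Otherwise their small discs would be disjoint and contained in both large discs, and the one of smaller mass would contradict heaviness. Choose a maximal $0.2r_j$-separated set $X_j$ of heavy points. It is finite, and the discs $B_z=B(z,0.4r_j)$, $z\in X_j$, are disjoint.

*Construction.* Write $|F|_{j,B}=\max_{1\le i\le3}r_j^{i-1}\sup_B|\nabla^iF|$. Let $\omega_z$ be a rescaled cutoff supported in $B_z$ and equal to $1$ on $B(z,0.3r_j)$. Starting from $\xi_0=\xi$, define

$$t_z=\min\Big\{1,\frac{\mu(B_z)}{|\xi_j|_{j,B_z}}\Big\},\qquad \phi_j=\sum_{z\in X_j}t_z\,\omega_z\,(\xi_j-\xi_j(z)),\qquad \xi_{j+1}=\xi_j-\phi_j,$$

with $t_z=1$ if the denominator vanishes. The product rule gives

$$|\phi_j|_{j,B_z}\le C_0\min\{\mu(B_z),|\xi_j|_{j,B_z}\}.\tag{S5}$$

Let $n_j(x)=|\xi_j|_{j,B(x,r_j)}$, so that $n_0\le1$. Every $B_z$ meeting $B(x,r_{j+1})$ lies in $B(x,r_j)$. Hence

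$$n_{j+1}(x)\le n_j(x)+C_0\min\{\mu_j(x),n_j(x)\}.\tag{S6}$$

If $x$ is heavy, then $B(x,r_{j+1})\subset B(z,0.3r_j)$ for some $z\in X_j$. On that disc $\nabla\xi_{j+1}=(1-t_z)\nabla\xi_j$, and $\mu(B_z)>\mu_j(x)/2$. Therefore

$$n_{j+1}(x)\le\big(n_j(x)-\mu_j(x)/2\big)_+.\tag{S7}$$

By (S4), (S6) and (S7), $n_j\le1+2C_0|\mu|$ everywhere. By (S6), once $n_j(x)$ vanishes it stays zero. If it never vanishes, summing these inequalities gives $W(x)\le2+(4C_0+2)|\mu|<2.5$. So $\nabla\xi_j(x)$ is eventually zero for a.e. $x\in K$. Outside $S$ it is always zero, because $n_0=0$ there.

*Energy.* Put $e_j^2=\sum_{z\in X_j}\mu(B_z)^2\le\int\mu_j\,d\mu$. Then $\sum e_j^2\le3|\mu|$. By (S5), $\|\nabla^k\phi_j\|_{L^2}\le Cr_j^{2-k}e_j$ for $k=1,2,3$. For $i\le j$,

$$\Big|\int\Delta\phi_i\,\Delta\phi_j\Big|=\Big|\int\nabla\Delta\phi_i\cdot\nabla\phi_j\Big|\le C\,10^{i-j}e_ie_j.$$

Thus $\phi=\sum\phi_j$ converges in $H_0^2(B_{20})$, with $\|\nabla^2\phi\|_{L^2}^2\le C\epsilon$. Since $\xi_j\to\xi-\phi$, the other two conclusions follow. ∎

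A *patch* of radius $r$ and amplitude $M$ is a function $\xi\in C_c^3(B(x_0,10r))$ with $|\nabla^i\xi|\le Mr^{1-i}$ for $i=1,2,3$, where $B^*=B(x_0,20r)\subset\Omega$. Its *active set* $S$ is the open $r$-neighbourhood of $\operatorname{supp}\nabla\xi$.

**Lemma 3.** *Let $\xi$ be a patch, let $[f]<\infty$, and suppose $|f|\ge\lambda>0$ on $S\cap D$. There is $y\in V$, supported in $\overline{B^*}$, with*

$$\|y\|^2+\int\alpha|\nabla^\perp\xi-y|^2\le\frac{CM^2}{\lambda^2}\int_{B^*}\Big(|\nabla w_f|^2+\frac{|w_f|^2}{r^2}+\alpha|f-w_f|^2\Big).$$

*Proof.* Apply the rescaled Lemma 2 with $h=2|w_f|/\lambda$, and put $y=\nabla^\perp\phi$. This bounds $\|y\|$. At a.e. point of $D$ where $y\ne\nabla^\perp\xi$, we have $|f|\ge\lambda$ and $|w_f|<\lambda/2$. At such points $|\nabla^\perp\xi-y|\le CM\le2C(M/\lambda)|f-w_f|$. ∎

## 3. Proof

**Proof sketch.** By Lemma 1, a design pays $[\bar u]^2$ and gains $R^2[q_R]^2$. By Lemma 3, material placed where the speed is much larger than $R$ cannot gain what it pays. Away from the walls, only neighbourhoods of $Z$ of radius about $R$ remain, and each has resistance about $4\pi/L$.

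### Proof of Theorem 1(a)

By (5) and the implicit function theorem, $\bar u$ has a zero $z_R=z+O(R)$ near each $z\in Z'$. Make the discs $B(z_R,s)$ solid, where $s=R/L$. Multiply the stream function of $\bar u$, minus its value at $z_R$, by $\chi_{z_R,s}$. The resulting trial field gives $[\bar u]\le Cs$. In particular $[u]\le1$.

Let $Q=\sum_{Z'}|q(z)|^2$, and let $y\in V$ be the Stokes flow driven by the force

$$F=\frac1{\pi s^2}\sum_{z\in Z'}q(z)\,\mathbf 1_{B(z_R,s)}.$$

The Stokes fundamental solution is $(-\log|x|\,\mathrm{Id}+x\otimes x/|x|^2)/4\pi$. Its convolution with $F$ differs from $y$ by a homogeneous Stokes flow whose boundary data are traces of uniformly smooth fields. That flow is bounded in $H^1$, and hence uniformly near $Z'$. It follows that

$$\|y\|^2=\int F\cdot y=\frac{Q}{4\pi}\log\frac1s+O(1).$$

Since $w_q=q$ on the discs, $a(y,w_q)=\int F\cdot q=Q+o(1)$. Cauchy–Schwarz gives $[q]^2\ge(4\pi Q-o(1))/L$; for $Q=0$ this is trivial. Finally, (S2) gives $G\ge R^2[q]^2-CR^2/L^2-CR^3$. ∎

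### Proof of Theorem 1(b)

The lower bound follows from (a). For the upper bound, take any design with $G\ge0$. By (S3), it suffices to deduce from $[u_0]\le CR$ that

$$L[q]^2\le4\pi\sum_Z|q(z)|^2+o(1)\tag{S8}$$

uniformly over designs.

*Step 1: where the flow is slow.* There is $N_1$ such that, for $x\in D$ and distinct $z,z'\in Z$,

$$|u_0(x)|\ge c\,d(x)^{N_1}\min\{1,\operatorname{dist}(x,Z)\},\qquad |z-z'|\ge c\,d(z)^{N_1}.\tag{S9}$$

Indeed, suppose $|u_0(x)|$ is below a small multiple of a high power of $d(x)$. Assumption 1 and the interior estimates bound $(\nabla u_0(x))^{-1}$, and $\nabla^2u_0$ nearby, by powers of $1/d(x)$. The quantitative inverse function theorem gives a zero within $Cd(x)^{-N_1}|u_0(x)|$ of $x$, unique in a disc of radius $c\,d(x)^{N_1}$. By part 2 of the assumption, this zero belongs to $Z$.

*Step 2: the wall layer.* Multiply $\zeta$ by a fixed smooth cutoff equal to $1$ near $\overline D$ and $0$ near the outlet, and keep the name $\zeta$. Then $\zeta\in H_0^2(\Omega)$ and $[q]=[\nabla^\perp\zeta]$. By (6) and Sobolev embedding, $\Delta^2\zeta\in W^{-2,p}$ for every finite $p$. Applying (F2) to $\nabla^\perp\zeta$ gives $\zeta\in W_0^{2,p}$ for some $p>2$. Put $\gamma=1/2-1/p$.

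Let $\zeta_\delta$ be $\zeta$ times a cutoff that vanishes for $d\le\delta$, equals $1$ for $d\ge3\delta$, and has $i$-th derivatives $O(\delta^{-i})$. The Hardy, Hölder and Morrey inequalities give

$$\|\nabla^\perp(\zeta-\zeta_\delta)\|\le C\delta^\gamma,\qquad |\nabla\zeta|+|\nabla\zeta_\delta|\le Cd^{2\gamma}.\tag{S10}$$

By Assumption 1 and dominated convergence, $\sum_Z|\nabla\zeta_\delta(z)|^2\to\sum_Z|q(z)|^2<\infty$ as $\delta\to0$. Take $\delta=L^{-1/\gamma}$, so that $[q]\le[\nabla^\perp\zeta_\delta]+C/L$.

*Step 3: the stagnation points.* Write $\Lambda$ for any quantity bounded by a fixed power of $L$. The set $Z_R=\{z\in Z:d(z)\ge\delta/4\}$ has at most $C/\delta$ points. Let $\sigma=L^{-B}$, with $B$ so large that $\sigma=o(\delta)$ and these points are $100\sigma$ apart. Choose $\rho=2^{-J}\sigma$, with $J$ an integer, within a factor $2$ of $Re^{\sqrt L}$. Then $\ell=\log(\sigma/(10\rho))\sim L$.

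Given $\epsilon>0$, fix a smooth $H$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int H'^2\le1+\epsilon$. For $z\in Z_R$, put

$$\phi_z(x)=H\Big(\frac1\ell\log\frac{\sigma}{|x-z|}\Big)\big(\zeta_\delta(x)-\zeta_\delta(z)\big).$$

Replace the last factor by its linear part $e\cdot(x-z)$, where $e=\nabla\zeta_\delta(z)$. The Laplacian is then

$$\Big(\frac{H''}{\ell^2}-\frac{2H'}{\ell}\Big)\frac{e\cdot(x-z)}{|x-z|^2},$$

whose squared $L^2$ norm is $4\pi|e|^2(\int H'^2+o(1))/\ell$. Each Taylor remainder contributes at most $C\sigma\sup|\nabla^2\zeta_\delta|$ to the norm. These contributions total at most $1/L$ if $B$ is large. The supports are disjoint, so

$$L\,\Big\|\nabla^\perp\sum_z\phi_z\Big\|^2\le4\pi(1+\epsilon)\sum_Z|q(z)|^2+o(1).\tag{S11}$$

*Step 4: the remainder.* The function $\xi=\zeta_\delta-\sum\phi_z$ is constant on each $B(z,10\rho)$. For $i=1,2,3$ it satisfies $|\nabla^i\xi|\le\Lambda|x-z|^{1-i}$ on $B(z,8\sigma)$, and $|\nabla^i\xi|\le\Lambda$ elsewhere. Telescoping gives

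$$\xi=\xi\Big(1-\sum_z\chi_{z,\sigma}\Big)+\sum_z\xi(z)\chi_{z,\sigma}+\sum_z\ \sum_{r=2\rho,4\rho,\dots,\sigma}(\chi_{z,r}-\chi_{z,r/2})(\xi-\xi(z)).$$

Split the first term by a partition of unity at scale $\sigma$. This writes $\xi$ as a sum of at most $\Lambda$ nonzero patches, of amplitude at most $\Lambda$ and radius at least $\rho$. Their active sets lie in $\{d\ge\delta/2\}$ and avoid every $B(z,\rho)$ with $z\in Z_R$. By (S9), $|u_0|\ge\rho/\Lambda$ on the parts of those sets in $D$.

Hölder's inequality and the Sobolev bound $\|w\|_{L^p}\le C\sqrt p\,\|w\|$, with $p=L$, give $r^{-2}\int_{B^*}|w|^2\le CL\|w\|^2$ for $w\in V$ and $r\ge R$. Applying Lemma 3 to each patch with $f=u_0$ therefore gives

$$[\nabla^\perp\xi]\le\Lambda[u_0]/\rho\le\Lambda e^{-\sqrt L}=o(1/L).$$

Combine this with Step 2 and (S11), and let $\epsilon\to0$. This proves (S8). ∎

### Proof of Theorem 1(c)

Assume $G\ge0$ and let $w=w_{u_0}$. Then $\|w\|\le CR$ and $w=u_0$ a.e. on $K$. Fix $x\in K$ and put $\delta=d(x)$. By connectedness, all but finitely many circles about $x$ with radius in $(\delta/4,\delta/2)$ meet $K$ in an open arc.

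At most $C/\delta$ points of $Z$ have $d\ge\delta/4$. So for a set of radii of measure at least $\delta/8$, the circle stays $c\delta^2$ away from $Z$. On almost every such circle, (S9) and the one-dimensional Sobolev inequality give

$$c\,\delta^{2N_1+4}\le\max|w|^2\le\frac C\delta\oint\big(|w|^2+|\nabla w|^2\big).$$

Integrating over the radii yields $\delta\le\delta_*:=CR^{1/(N_1+3)}$. Thus $\zeta_{\delta_*}$ vanishes on $K$, and (S10) gives $[q]\le C\delta_*^\gamma$. Now apply (S3). ∎

### Proof of Theorem 2

We first prove a comparison estimate. Suppose $|\nabla^i\xi|\le Cd^{2-i}$ for $0\le i\le3$. Suppose also that $|\bar u(x)|\ge\lambda d(x)$ whenever $x\in D$ is within $d(x)/2$ of $\operatorname{supp}\xi$. Then

$$[\nabla^\perp\xi]\le C[\bar u]/\lambda.\tag{S12}$$

To see this, use a Whitney partition of unity to split $\xi$ into patches with centres $x_i$, radii $d(x_i)/100$ and amplitudes $Cd(x_i)$. Keep only those that meet $D$. Their discs $B^*$ have bounded overlap and stay away from the outlet. Sum the fields given by Lemma 3 with $f=\bar u$. Hardy's inequality, applied after cutting $w_{\bar u}$ off near the outlet, bounds the resulting integral of $|w_{\bar u}|^2/d^2$ by $C\|w_{\bar u}\|^2$. This proves (S12).

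Let $\zeta_R$ be the stream function of $q_R$ that vanishes on $\Gamma$, cut off outside a small fixed neighbourhood of $\overline D$. Boundary regularity and (5) give $|\nabla^i\zeta_R|\le Cd^{2-i}$ for $0\le i\le3$, and $|\bar u-u_0|\le CRd$ on $D$.

(a) Here $|\bar u|\ge cd/2$ on $D$. If $G\ge0$, then (S3) and (S12) give $[\bar u]\le2R[q_R]\le CR[\bar u]$. Hence $[\bar u]=0$, which means $w_{\bar u}=0$ and $\int\alpha|\bar u|^2=0$. So $\alpha=0$ a.e.

(b) Let $G\ge0$. For a large constant $t$, split off $\zeta_R\sum_{p\in\Sigma}\chi_{p,tR}$, which has $H^2$ norm at most $CtR$. The rest satisfies the hypotheses of (S12) with $\lambda=(ct-C)R$ and with constants independent of $t$. Thus

$$R[q_R]\le CtR^2+\frac{C[\bar u]}{ct-C}.$$

By (S3), the last term is absorbed on the left once $t$ is large. So $[q_R]\le CR$ and $G\le CR^4$.

(c) The wall shear of $\bar u$ vanishes at a point $p_R\to p$. No-slip and incompressibility give $\bar u(p_R)=0$ and $\nabla\bar u(p_R)=0$. Make $K=\Omega\cap B(p_R,\epsilon R)$ solid. Cutting off the stream function of $\bar u$, normalized to vanish on the nearby wall, gives $[\bar u]^2\le C(\epsilon R)^4$. On the other hand,

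$$[q_R]^2\ge\int_K|\nabla q_R|^2\ge c(\epsilon R)^2.$$

Lemma 1 gives $G\ge(c\epsilon^2-C\epsilon^4)R^4$. Fix $\epsilon$ small. ∎

### Proof of Theorem 3

*Eddy centres.* By (F3), $\psi_0=\Phi+O(r^{5.8})$. On the bisector, $\nabla\Phi$ vanishes exactly when $\kappa h_0r^m$ is purely imaginary. This happens at radii $r_j=r_0e^{-j\pi/\operatorname{Im}m}$.

At these points $\Phi_{r\theta}=0$. Also $\Phi_{rr}\ne0$ because $m$ is not real, and $\Phi_{\theta\theta}\ne0$ because $f''(0)/h_0$ is not real, by (7). After rescaling, the implicit function theorem gives non-degenerate zeros $z_j$ of $u_0$, with polar coordinates $(r_j(1+o(1)),o(1))$.

*The field $q$ is nonzero at infinitely many centres.* Suppose instead that $\nabla\zeta(z_j)=0$ for all large $j$. By (6), $\Delta^2(\zeta-\Psi)=O(r^{5.5})$. Hence (F3) expands $\zeta-\Psi$ in the first two modes, with error $O(r^{7.8})$.

Let $\kappa_1$ be its leading coefficient. The equations $\zeta_r(z_j)=0$ force $\kappa_1/\kappa$ to be a real number $t$. Consequently,

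$$\zeta-t\psi_0=\operatorname{Re}\big(\kappa_2r^{m_2+1}f_2(\theta)\big)+\Psi+O(r^{7.8}),\tag{S13}$$

where $f_2=\cos(m_2\beta)\sin(m_2\theta)\cos\theta-\sin(m_2\beta)\cos(m_2\theta)\sin\theta$. The gradient of (S13) still vanishes at $z_j$. Its angular derivative gives

$$\operatorname{Re}\big(\kappa_2f_2'(0)\,r_j^{\,i\operatorname{Im}m_2}\big)\to0.$$

Successive phases differ by $\pi\operatorname{Im}m_2/\operatorname{Im}m\approx1.31\pi$, which is not a multiple of $\pi$. So $\kappa_2f_2'(0)=0$. If $f_2'(0)=0$, then $\tan(m_2\beta)=m_2=\sin(2m_2\beta)$, forcing $m_2^2=1$. This is false, so $\kappa_2=0$.

Now (S13) gives $\Psi_\theta(z_j)=O(r_j^{7.8})$. This contradicts (8), since $c_*\ne0$ and $2\operatorname{Re}m+2<7.5$. Theorem 1(a) then gives $G^*\ge cR^2/L$.

*Assumption 1 near the corner.* Put $s=\theta^2/\beta^2$ and write

$$f(\theta)/f(0)=\sum_kc_ks^k=(1-s)^2Y(s),\qquad Y(s)=\sum_nY_ns^n.$$

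Then $Y_0=1$ and $|Y_1|=|2+\beta^2f''(0)/(2f(0))|<0.47$. The double zero at $s=1$ gives $Y_n=\sum_{k\ge n+2}(k-n-1)c_k$. The cosine series give $|c_k|\le0.56\cdot9.4^k/(2k)!$ for $k\ge4$, so $\sum_{n\ge2}n|Y_n|<0.32$. For $0\le s\le1$,

$$|Y'|\le0.47+0.32s,\qquad |Y|\ge1-0.47s-0.16s^2,$$

and therefore

$$(1-s)\Big|\frac{Y'}Y\Big|<0.57<\frac{2\operatorname{Im}m}{|m+1|}.$$

It follows that

$$\frac{f'}{(m+1)f}=\frac{2\theta}{\beta^2(m+1)}\Big(\frac{Y'}Y-\frac2{1-s}\Big)$$

is not real for $0<|\theta|<\beta$. Hence $\nabla\Phi$ has no interior zero off the bisector. Fix any smaller closed sector. By periodicity in $\log r$ and compactness, the only zeros of $u_0$ in it near $o$ are the $z_j$, and $|u_0|+|\det\nabla u_0|\ge cr^4$ there.

Near the walls, write $\psi_0=(1-s)^2\tilde\psi$, where

$$\tilde\psi=\operatorname{Re}\big(\kappa f(0)r^{m+1}Y(s)\big)+O(r^{5.8}).$$

Since $Y\ne0$ and $m$ is not real, $|\tilde\psi|+r|\tilde\psi_r|\ge cr^{\operatorname{Re}m+1}$. Also $|\tilde\psi_\theta|\le Cr^{\operatorname{Re}m+1}$. Differentiating $\psi_0$ in $r$ and $\theta$ then gives, for $s$ near $1$,

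$$|u_0|\ge c(1-s)^2r^{\operatorname{Re}m}\ge c\,d^4.$$

Finally, $d(z_j)$ decays geometrically. So Assumption 1 holds on $\Omega\cap B(o,r)$ for every small $r$ different from all the $|z_j-o|$. ∎
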